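# Thompson Sampling with a Continuum of Misspecified Models: A Spectral Test for Regular Berk–Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson Sampling with finitely many actions and a smooth, finite-dimensional family of misspecified models. If the sampling probabilities converge, their limit is a Berk–Nash equilibrium supported by a single model. For a regular mixed equilibrium we give a test that is sharp up to its boundary case. The equilibrium is a limit with positive probability if an explicit matrix has all its eigenvalues in the open left half-plane, and with probability zero if one lies in the open right half-plane. The test requires no small-noise condition. At a stable equilibrium, estimated payoff gaps fluctuate on the scale $t^{-3/4}$. For two actions, under a nondegeneracy condition, we classify the long-run outcomes. With three actions, sampling can itself create a trap: in an explicit problem, every Bayes-optimal learner almost surely has bounded regret, while Thompson Sampling has linear regret with positive probability.

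## 1 Introduction

A seller estimates a demand intercept, and a recommender estimates the share of users who want each product. In such problems the candidate models form a continuum, none is exactly right, and the data come from the learner's own choices. Thompson Sampling (TS) makes those choices by drawing a model from the posterior and taking the action that is best under the draw.

Dai, Chen and Qian (2026), henceforth DCQ, analyze this feedback for finite model classes. They classify the two-model case and find a *self-defeating* regime in which the sampling probabilities have a nondegenerate stationary law. For more models they give sufficient conditions for ergodicity, including a spectral condition that requires small noise. They ask for an extension to continuous parameter spaces, and for conditions that are necessary as well as sufficient.

We take up these questions together: *to which policies can TS converge when the model class is smooth?*

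A continuum changes the mechanism. The posterior can concentrate on a model under which several actions tie. Its width is then of order $t^{-1/2}$, and the way it straddles the tie determines the sampling probabilities. One observation moves it by order $t^{-1}$, a vanishing fraction of that width. The policy therefore follows a deterministic differential equation over horizons of $\sqrt t$ periods. The equation combines the drift of the evidence with the shape of the posterior.

Under standing smoothness and moment assumptions, we obtain the following results.

- **Selection.** Any limit of the policy is a Berk–Nash equilibrium supported by one model. Suppose a mixed equilibrium is *regular*: its best-fitting model is unique, interior and nondegenerate, unused actions are strictly worse, and the ties are transversal. Then the sign of one number, when nonzero, decides whether it is a limit with positive probability (Theorem 3).
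- **Inference.** When the policy converges to a stable regular equilibrium, the standardized payoff gaps converge to constants. The random error in the estimated gaps has order $t^{-3/4}$ (Theorem 5).
- **Two actions.** Under a nondegeneracy condition, action frequencies converge almost surely. If the limit is mixed, DCQ's persistent fluctuations occur exactly when the best-fitting model jumps there. Otherwise the policy converges (Theorem 1).
- **Traps.** With three actions, TS can settle at an equilibrium that a Bayes-optimal learner almost surely leaves (Theorem 6).

To illustrate the last point, consider a forecaster who earns one unit for naming which of three outcomes will occur. She believes that her forecast does not affect the outcome. In fact, forecast $a$ produces outcome $y$ with probability $W_{ya}$, where

$$
W=\frac1{45}\begin{pmatrix}19&24&2\\10&6&29\\16&15&14\end{pmatrix}. \tag{1}
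$$

If she always names the outcome she thinks most likely, she almost surely ends up choosing forecast 1, which is optimal. Under TS, with positive probability her policy converges to uniform randomization, at a cost of $2/15$ per period.

**Related literature.** Berk (1966) identifies the limits of misspecified posteriors with exogenous data. Nyarko (1991) shows that endogenous data can produce cycles, and Esponda and Pouzo (2016) define Berk–Nash equilibrium. Fudenberg, Lanzani and Strack (2021) and Jin (2026) restrict the possible limit actions. Heidhues, Kőszegi and Strack (2021) and Frick, Iijima and Ishii (2023) give conditions for beliefs to converge. Kaji, Kandori and Yamamoto (2026) study incomplete learning under smooth deterministic rules in a correctly specified regression.

Apart from DCQ, the closest work is Esponda, Pouzo and Yamamoto (2021), who describe action frequencies by a differential inclusion. That inclusion is set-valued at a mixed equilibrium. With a unique best-fitting model, it does not distinguish rules that permit the same actions near point-mass beliefs. Theorem 6 shows that such rules can have different limits.

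In the bandit literature, Guo and Xu (2026) obtain policy convergence for clipped TS under misspecification when there is a positive payoff gap. Han (2026) shows that ties among optimal arms make TS unstable. In our setting the learning process creates the tie and can stabilize it.

Several of our tools have precedents. The local recursion resembles the perturbed leader of Hannan (1957) and the vanishingly smooth fictitious play of Benaïm and Faure (2013). Its potential and linearization have the forms found for stochastic fictitious play by Hofbauer and Sandholm (2002) and Hopkins (2002). The proofs use a misspecified normal approximation, as in Kleijn and van der Vaart (2012), and stochastic approximation ideas from Fabian (1968), Pemantle (1990) and Benaïm (1999). Our step sizes are not square-summable, so we prove the convergence and nonconvergence statements directly.

Section 2 sets up the model, Section 3 treats two actions, and Section 4 treats any finite number. Section 5 concludes. Proofs are in the Appendices.

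## 2 Model Setup

At each date $t=0,1,\dots$, the learner chooses $A_t$ from a finite set $\mathcal A$, observes $Y_t\sim g(\cdot\mid A_t)$, and earns $u(A_t,Y_t)$. In DCQ the observation is the reward itself. Her models are densities $f_\theta(\cdot\mid a)$, indexed by $\theta\in\Theta\subset\mathbb R^d$. Write

$$
\ell_\theta(a,y)=\log f_\theta(y\mid a),\qquad r_a(\theta)=\int u(a,y)f_\theta(y\mid a)\,dy,
$$

where $dy$ is a fixed reference measure. The following assumption holds throughout.

**Assumption 1 (Smooth model class).**

1. $\Theta$ is compact and convex with nonempty interior. The prior has a positive Lipschitz density.
2. The densities $g$ and $f_\theta$ are positive, and $\ell_\theta$ is $C^3$ in $\theta$. The function $\ell_\theta$ and its first three derivatives are bounded on $\Theta$ by a function $\bar\ell(a,y)$ with all moments finite under $g(\cdot\mid a)$.
3. Each $r_a$ is $C^2$, and $\sup_\theta\int|u(a,y)|f_\theta(y\mid a)\,dy<\infty$.

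Let $\mathcal F_t$ be the history before date $t$ and $\pi_t$ the posterior. Let $\phi(\theta)$ maximize $r_a(\theta)$, with ties broken by a fixed order, and put $\Theta_a=\phi^{-1}(a)$. TS draws $\theta_t\sim\pi_t$ and plays $A_t=\phi(\theta_t)$. We distinguish the *policy* $q_t$ from the *action frequencies* $\sigma_t$:

$$
q_t(a)=\pi_t(\Theta_a),\qquad \sigma_t(a)=\frac1t\sum_{s<t}\mathbf 1\{A_s=a\}.
$$

By the martingale law of large numbers, $q_t\to\sigma$ implies $\sigma_t\to\sigma$ almost surely.

The log-likelihood is $L_t(\theta)=\sum_{s<t}\ell_\theta(A_s,Y_s)$, and $\hat\theta_t$ denotes a maximizer. Fit is measured by

$$
K_a(\theta)=-\int\ell_\theta(a,y)g(y\mid a)\,dy,\qquad K(\theta,\sigma)=\sum_a\sigma(a)K_a(\theta),
$$

which is the weighted Kullback–Leibler divergence up to a term free of $\theta$. Call $\sigma$ *identified* if $K(\cdot,\sigma)$ has a unique minimizer $\theta(\sigma)$, which is interior and has a positive definite Hessian. The identified $\sigma$ form a relatively open set on which $\theta(\sigma)$ is $C^1$.

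**Definition 1 (Single-model equilibrium).** A pair $(\sigma^*,\theta^*)$ is a *single-model equilibrium* if $\theta^*$ minimizes $K(\cdot,\sigma^*)$ and every action in the support of $\sigma^*$ is optimal under $\theta^*$.

This is a Berk–Nash equilibrium whose belief is a point mass.

## 3 Misspecified Two-Arm Bandit Analysis

### 3.1 Problem Setup

Let $\mathcal A=\{1,2\}$, and represent $\sigma$ and $q_t$ by the weight on action 1. At an identified $\sigma$, the perceived advantage of action 1 is

$$
h(\sigma)=r_1(\theta(\sigma))-r_2(\theta(\sigma)).
$$

**Assumption 2 (Two-arm nondegeneracy).** Each $\sigma\in(0,1)$ is of one of two types.

- (a) It is identified, and $h(\sigma)$ and $h'(\sigma)$ are not both zero.
- (b) $K(\cdot,\sigma)$ has exactly two minimizers. Each has a unique optimal action, and they have different values of $K_1$.

The recommended action can then switch in two ways.

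A *crossing* is a point of type (a) with $h(\sigma)=0$. It is *self-defeating* if $h'(\sigma)<0$, and *self-confirming* otherwise.

A *jump* is a point of type (b) whose minimizers $\nu,\gamma$ satisfy $\phi(\nu)=1$ and $\phi(\gamma)=2$. DCQ's drifts for this pair are $\Delta_a=K_a(\gamma)-K_a(\nu)$. They have opposite signs, because $\sigma\Delta_1+(1-\sigma)\Delta_2=0$. The jump is *self-defeating* if $\Delta_1<0<\Delta_2$, and *self-confirming* otherwise.

### 3.2 Classification of Asymptotic Behavior

**Theorem 1 (Two arms).** *Under Assumptions 1 and 2, almost surely exactly one of the following occurs.*

1. *The frequency $\sigma_t$ converges to $0$ or $1$.*
2. *The frequency converges to a self-defeating jump, and the policy does not converge.*
3. *Both the frequency and the policy converge to a self-defeating crossing.*

*Every self-defeating jump or crossing is the limit with positive probability.*

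*Suppose also that $Y_t$ is a reward that is Gaussian with unit variance under $g$ and under every model. Conditional on convergence to a given jump, $q_t$ converges in distribution to DCQ's stationary law for the class $\{\nu,\gamma\}$.*

At a jump, two distinct models compete, and one observation changes their odds by a nonvanishing factor. At a crossing, the competing models merge as data accumulate, and the effect of one observation on the policy vanishes.

### 3.3 Application: Monopoly Pricing with a Continuum of Intercepts

As in DCQ, demand at price $p$ is $\omega^*-\beta p$ plus standard normal noise, and the firm believes that the slope is $\hat\beta<\beta$. It chooses between $p_H>p_L$ and now has a continuous prior on the intercept $\theta$. If $\sigma$ is the frequency of $p_H$, then

$$
\theta(\sigma)=\omega^*-(\beta-\hat\beta)\bigl(\sigma p_H+(1-\sigma)p_L\bigr).
$$

The prices tie at $\theta^*=\hat\beta(p_H+p_L)$. Suppose that $\theta(1)<\theta^*<\theta(0)$ and that these values are interior to $\Theta$.

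There is one crossing $\sigma^*$, and it is self-defeating. Outcome 1 is impossible, since exclusive use of either price leads the posterior to favor the other. Hence $q_t\to\sigma^*$ almost surely.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\delta=(\beta-\hat\beta)(p_H-p_L)$. Theorem 5 below gives

$$
t^{3/4}\Bigl(\hat\theta_t-\theta^*-\frac{\Phi^{-1}(\sigma^*)}{\sqrt t}\Bigr)\Rightarrow
\mathcal N\Bigl(0,\ \frac{1+\delta^2\sigma^*(1-\sigma^*)}{2\delta\,\varphi(\Phi^{-1}(\sigma^*))}\Bigr).
$$

The firm keeps randomizing, but its mixing probability settles down.

## 4 Multi-Action Setting

### 4.1 Possible Limits

**Proposition 1 (Necessary condition).** *Almost surely, if $q_t$ converges to $\sigma$, then $(\sigma,\theta)$ is a single-model equilibrium for some $\theta$.*

The proof also applies to finite classes. There, a mixed policy can be a limit only if some model is exactly indifferent among the actions used.

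Fix a single-model equilibrium with $\sigma^*$ identified, and label its support $J=\{1,\dots,m\}$. Define the payoff gaps, their Jacobian, and the curvature of the fit by

$$
D(\theta)=\bigl(r_a(\theta)-r_m(\theta)\bigr)_{a<m},\qquad B=\nabla D(\theta^*),\qquad H=\nabla^2_\theta K(\theta^*,\sigma^*).
$$

The *drift vectors* and the *drift matrix* are

$$
d(a)=-BH^{-1}\nabla K_a(\theta^*),\qquad G=[\,d(1)-d(m),\ \dots,\ d(m-1)-d(m)\,].
$$

The first-order condition gives $\sum_a\sigma^*(a)d(a)=0$. By implicit differentiation, $G$ is the Jacobian at $\sigma^*$ of $h(\sigma)=D(\theta(\sigma))$ on the face $J$. The coordinates on that face are $\sigma_{-m}=(\sigma(a))_{a<m}$.

**Definition 2 (Regular equilibrium).** A single-model equilibrium is *regular* if $\sigma^*$ is identified, the optimal actions under $\theta^*$ are exactly $J$, and, when $m\ge2$, $G$ is invertible.

**Proposition 2 (Genericity).** *Suppose that, for every $\sigma$, all minimizers of $K(\cdot,\sigma)$ are interior with positive definite Hessian. Suppose also that the minimizer is unique almost everywhere on each face of the simplex, including the vertices. Add a constant $c_a$ to the reward of each action $a$. For Lebesgue-almost every $c$, the single-model equilibria are at most countable and all are regular.*

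### 4.2 Score Representation and Drift Geometry

Fix a regular equilibrium with $m\ge2$. The role of DCQ's log-odds is played by the normalized score

$$
z_t=\frac1{\sqrt t}\sum_{s<t}Z_s,\qquad Z_s=BH^{-1}\nabla\ell_{\theta^*}(A_s,Y_s).
$$

Here $\mathbb E[Z_s\mid A_s=a]=d(a)$. Lemma 2 shows that, close to the equilibrium, the posterior law of $\sqrt t\,D(\theta)$ is approximately $\mathcal N(z_t,\Sigma)$, where

$$
\Sigma=BH^{-1}B^\top.
$$

Since $G$ is invertible, $B$ has full row rank and $\Sigma$ is positive definite.

**Definition 3 (Probit potential).** Let $\xi\sim\mathcal N(0,\Sigma)$, and use the convention $z_m=\xi_m=0$. For $a\in J$, let $P_a(z)$ be the probability that $a$ maximizes $z_a+\xi_a$ over $J$. Set $P_a=0$ for $a\notin J$. Define

$$
V_0(z)=\max_{a\in J}z_a-\langle z,\sigma^*_{-m}\rangle,\qquad V(z)=\mathbb E\,V_0(z+\xi).
$$

The function $V_0$ is convex and Lipschitz, and $V_0(z)\ge c|z|$ for some $c>0$. In particular, it is not affine on any line. Its Gaussian smoothing $V$ is therefore smooth and coercive, with a bounded, positive definite Hessian. Also

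$$
\nabla V(z)=P(z)_{-m}-\sigma^*_{-m}.
$$

Thus the minimizer $z^*$ of $V$ is the unique solution of $P(z)=\sigma^*$. By convexity, $|\nabla V|$ is bounded away from zero outside each neighborhood of $z^*$.

The mean-field equation is

$$
\dot z=F(z):=\sum_aP_a(z)d(a)=G\nabla V(z). \tag{2}
$$

It has DCQ's generalized gradient form, with the probit potential in place of the softmax potential. For a finite class their equation is a guide to intuition. Here it describes sample paths.

Write $\Psi_\tau$ for the flow of (2). An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods.

**Theorem 2 (Attractors are reached).** *Fix a regular mixed equilibrium and an attractor $\mathcal K$ of (2). With positive probability, all of the following hold:*

$$
\sigma_t\to\sigma^*,\qquad \pi_t\Rightarrow\delta_{\theta^*},\qquad q_t-P(z_t)\to0,\qquad \operatorname{dist}(z_t,\mathcal K)\to0,
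$$

*and, for every $T$,*

$$
\max_{0\le j\le T\sqrt t}\bigl|z_{t+j}-\Psi_{j/\sqrt t}(z_t)\bigr|\to0. \tag{3}
$$

### 4.3 The Spectral Test

Define

$$
\Lambda=G\,\nabla^2V(z^*),
$$

and let $\alpha$ be the largest real part of an eigenvalue of $\Lambda$. Gaussian integration by parts gives $\Lambda=\mathbb E[d(A)\xi^\top]\Sigma^{-1}$, where $A$ maximizes $z^*_a+\xi_a$. So $\Lambda$ is the regression coefficient of the drift that a posterior draw induces on the draw itself.

**Theorem 3 (Spectral test).** *Let Assumption 1 hold and let $(\sigma^*,\theta^*)$ be a regular equilibrium.*

1. *If $\sigma^*$ is pure, then $\mathbb P(q_t\to\sigma^*)>0$.*
2. *If $\sigma^*$ is mixed and $\alpha<0$, then $\mathbb P(q_t\to\sigma^*)>0$.*
3. *If $\sigma^*$ is mixed and $\alpha>0$, then $\mathbb P(q_t\to\sigma^*)=0$.*

The test does not depend on the prior, and it depends on the true distribution only through the functions $K_a$. In the generic problems of Proposition 2, Proposition 1 and Theorem 3 determine all possible limits of the policy, except for equilibria with $\alpha=0$.

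DCQ's spectral condition concerns $\operatorname{Sym}(G)=(G+G^\top)/2$. When this matrix is definite, every eigenvalue of $\Lambda$ has a real part of the same sign, by Lyapunov's theorem. We can then say more.

**Theorem 4 (Definite drift).** *Fix a regular mixed equilibrium.*

1. *If $\operatorname{Sym}(G)\prec0$, then $q_t\to\sigma^*$ almost surely on the event $\{\sigma_t\to\sigma^*\}$.*
2. *If $\operatorname{Sym}(G)\succ0$, then $\mathbb P(\sigma_t\to\sigma^*)=0$.*

Noise determines the fluctuations around a stable limit. Put

$$
\Gamma=\sum_a\sigma^*(a)\,\mathbb E[Z_sZ_s^\top\mid A_s=a]\ \succeq\ \sum_a\sigma^*(a)d(a)d(a)^\top\ \succ\ 0.
$$

**Theorem 5 (Limit law).** *Fix a regular mixed equilibrium with $\alpha<0$. Conditional on $q_t\to\sigma^*$,*

$$
t^{3/4}\Bigl(D(\hat\theta_t)-\frac{z^*}{\sqrt t}\Bigr)\Rightarrow\mathcal N(0,\Omega),
\qquad \Omega=\int_0^\infty e^{v\Lambda}\Gamma e^{v\Lambda^\top}dv.
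$$

*Almost surely on the same event, the posterior law of $\sqrt t\,D(\theta)$ converges to $\mathcal N(z^*,\Sigma)$.*

The limiting posterior thus has a nonrandom center. With two actions, consider the equal-tailed 95% credible interval for the payoff gap. On the event of convergence, it contains the pseudo-true value $D(\theta^*)=0$ at all large dates if $0.025<\sigma^*(1)<0.975$. It excludes that value at all large dates if $\sigma^*(1)\notin[0.025,0.975]$.

### 4.4 The Role of the Decision Rule

In the *forecasting problem*, actions and outcomes lie in $\{1,\dots,m\}$, and

$$
u(a,y)=\mathbf 1\{a=y\},\qquad f_\theta(y\mid a)=\theta_y,\qquad g(y\mid a)=W_{ya}.
$$

The set $\Theta$ consists of the probability vectors with all coordinates at least $1/100$, and all entries of $W$ exceed $1/100$. Every $\sigma$ is identified, with $\theta(\sigma)=W\sigma$. Regret is

$$
\mathrm{Regret}_T=\sum_{t<T}\bigl(\max_aW_{aa}-W_{A_tA_t}\bigr).
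$$

The learner believes that her action does not affect what she observes. A Bayes-optimal learner with any discount factor in $[0,1)$ therefore maximizes her current expected reward.

**Theorem 6 (Sampling creates a trap).** *Consider the forecasting problem with the matrix (1) and any prior satisfying Assumption 1.*

1. *A Bayes-optimal learner almost surely plays the optimal action at all but finitely many dates.*
2. *Under TS, with positive probability, $q_t\to(\frac13,\frac13,\frac13)$ and $\mathrm{Regret}_T/T\to2/15$. For suitable priors this probability is arbitrarily close to one.*

*Both conclusions persist under small changes of $W$, with a nearby limit and regret rate.*

For the Bayes-optimal learner, a bounded run of favorable outcomes can start a permanent switch to action 1. TS blurs the decision boundaries over $\sqrt t$ observations, and the feedback holds its state inside the blurred region. Thus the robustness across decision rules that DCQ describe for two models does not extend to this setting.

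Up to scaling and column constants, (1) is the game of Zeeman (1980). Its different behavior under replicator and best-response dynamics is known in evolutionary game theory (Sandholm, 2010).

**Remark 1 (Less randomization does not remove the trap).** Suppose the learner samples from a sharpened posterior, proportional to $\pi_0e^{kL_t}$ for a fixed $k>0$. The proofs of Theorems 2–5 apply with $\ell$ replaced by $k\ell$. This replaces $\Lambda$ by $\sqrt k\,\Lambda$, so the trap survives for every $k$.

Beliefs can also converge while the policy keeps moving. The next example uses the five-strategy hypercycle (Hofbauer and Sigmund, 1998).

**Proposition 3 (A settled belief with an unsettled policy).** *Consider the forecasting problem with $m=5$ and $W_{ya}=\frac1{10}+\frac12\mathbf 1\{y\equiv a+1 \pmod 5\}$. Almost surely, the frequencies converge to the uniform distribution and the posterior concentrates on the uniform model. Almost surely, (3) holds and $q_t-P(z_t)\to0$, but $q_t$ does not converge.*

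## 5 Conclusion

With a smooth model class, TS can sustain a fixed mixture of actions while its posterior collapses to a point. At a regular equilibrium, an eigenvalue computation decides whether this happens with positive probability, except in a boundary case. The answer depends on the shape of the posterior as well as the drift of the evidence, and the selected equilibrium can be one that a Bayes-optimal learner avoids.

Three limitations remain. When $\alpha=0$, Theorem 2 shows that asymptotic stability of $z^*$ suffices, but we have no converse. With three or more actions, we characterize limits of the policy, and do not classify nonconvergent paths or all limits of beliefs. Finally, the spectral test does not cover equilibria whose best-fitting model is unidentified or lies on the boundary of $\Theta$.

# Appendices

Throughout, $\varepsilon=1/100$, and positive constants $c,C$ may change from line to line.

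## A Posterior Approximation and Mean-Field Dynamics

Draw in advance a *table* of independent observations $Y_{a,i}\sim g(\cdot\mid a)$, and let the $i$th play of $a$ reveal $Y_{a,i}$. Given the table, the posterior depends only on the action counts, and the only remaining randomness is in the posterior draws. Thresholds implicit in "for large $t$" may depend on the table.

**Lemma 1 (Typical tables).** *For almost every table, for all large $t$, all $a$, all $0\le n<n'\le2t$ and $j\in\{0,1,2\}$,*

$$
\sup_\theta\Bigl|\nabla^j\sum_{i=n+1}^{n'}\bigl[\ell_\theta(a,Y_{a,i})+K_a(\theta)\bigr]\Bigr|\le t^\varepsilon\sqrt{n'-n}.
$$

*Proof.* For fixed $\theta,n,n'$, the sum divided by $\sqrt{n'-n}$ has uniformly bounded moments of every order, by the Marcinkiewicz–Zygmund inequality. It exceeds $t^\varepsilon/2$ in norm with probability $O(t^{-k})$ for every $k$. Take a union bound over $n,n'$ and a $t^{-2}$-net of $\Theta$, and apply Borel–Cantelli. Eventually $\max_{i\le2t}\bar\ell(a,Y_{a,i})\le t^\varepsilon$, so moving off the net costs $O(t^{-1+\varepsilon})$. ∎

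We work with such tables. Uniformly over $\theta$ and over all action sequences,

$$
\nabla^jL_t(\theta)=-t\nabla^jK(\theta,\sigma_t)+O(t^{1/2+\varepsilon}),\qquad j=0,1,2. \tag{4}
$$

In particular, if $\sigma_t\to\sigma$, then $L_t/t\to-K(\cdot,\sigma)$ uniformly. Since the prior has full support, the posterior then concentrates on the minimizers of $K(\cdot,\sigma)$. We call this *Berk's argument*.

Given a regular equilibrium, call date $t$ *localized* if $|\sigma_t-\sigma^*|\le t^{-1/2+3\varepsilon}$.

**Lemma 2 (Normal approximation).** *The following hold for all large $t$, uniformly over action sequences.*

*(a) Every identified $\sigma^*$ has a neighborhood such that, whenever $\sigma_t$ lies in it,*

$$
\pi_t\bigl(|\theta-\theta(\sigma_t)|>t^{-1/2+2\varepsilon}\bigr)\le e^{-t^\varepsilon}.
$$

*(b) At a localized date for a regular mixed equilibrium,*

$$
|z_t|\le Ct^{3\varepsilon},\qquad |q_t-P(z_t)|\le t^{-2/5},\qquad |\sqrt t\,D(\hat\theta_t)-z_t|\le t^{-2/5}.
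$$

*Along localized dates, the posterior law of $\sqrt t\,D(\theta)-z_t$ converges to $\mathcal N(0,\Sigma)$.*

*Proof.* (a) For $\sigma$ near $\sigma^*$ and all $\theta\in\Theta$,

$$
K(\theta,\sigma)-K(\theta(\sigma),\sigma)\ge c|\theta-\theta(\sigma)|^2.
$$

Put $x=|\theta-\theta(\sigma_t)|$. By (4) with $j=1$ and convexity of $\Theta$,

$$
L_t(\theta)-L_t(\theta(\sigma_t))\le-ctx^2+Ct^{1/2+\varepsilon}x.
$$

This is at most $-ct^{4\varepsilon}/2$ when $x\ge t^{-1/2+2\varepsilon}$. The same difference is at least $-C$ when $x\le1/t$. The posterior mass in question is therefore at most $Ct^de^{-ct^{4\varepsilon}/2}$. The bound also places $\hat\theta_t$ within $t^{-1/2+2\varepsilon}$ of $\theta(\sigma_t)$.

(b) Put $v=\sqrt t(\theta-\theta^*)$ and $s=\nabla L_t(\theta^*)/\sqrt t$. By (4), $|s|\le Ct^{3\varepsilon}$. This bounds $z_t=BH^{-1}s$.

For a large constant $C'$, the ball $|v|\le C't^{3\varepsilon}$ carries all but $e^{-t^\varepsilon}$ of both the posterior and $\mathcal N(H^{-1}s,H^{-1})$. On this ball, (4) gives $-\nabla^2L_t/t=H+O(t^{-1/2+3\varepsilon})$. Hence

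$$
L_t(\theta)-L_t(\theta^*)=s^\top v-\tfrac12v^\top Hv+O(t^{-1/2+9\varepsilon}).
$$

The logarithm of the prior density varies on the ball by $O(t^{-1/2+3\varepsilon})$. So the posterior of $v$ is within $O(t^{-0.41})$ of that normal law in total variation.

On the ball, actions outside $J$ are suboptimal, and $\sqrt t\,D(\theta)=Bv+O(t^{-1/2+6\varepsilon})$. Under the normal law, $Bv\sim\mathcal N(z_t,\Sigma)$, and the gap between any two actions of $J$ has a bounded density. The remainder therefore changes the maximizing action with probability $O(t^{-1/2+6\varepsilon})$. This proves the claims about $q_t$ and the posterior law.

Finally, the first-order condition for $\hat\theta_t$ gives $\sqrt t(\hat\theta_t-\theta^*)=H^{-1}s+O(t^{-1/2+6\varepsilon})$. ∎

Let $\eta_t=(t+1)^{-1/2}$. The definition of $z_t$ gives the exact recursion

$$
z_{t+1}=z_t+\eta_t\bigl[F(z_t)+U_t+\rho_t\bigr], \tag{5}
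$$

where

$$
U_t=Z_t-\sum_aq_t(a)d(a),\qquad
\rho_t=\sum_a\bigl(q_t(a)-P_a(z_t)\bigr)d(a)-(\sqrt{t+1}-\sqrt t)z_t.
$$

With respect to $(\mathcal F_t)$, the $U_t$ are martingale differences with bounded conditional moments of every order. At large localized dates, $|\rho_t|\le Ct^{-2/5}$.

Let $\mathcal E(t_1)$ be the event that

$$
\Bigl|\sum_{s=t}^{t'-1}U_s\Bigr|\le Ct^\varepsilon\sqrt{t'-t}\qquad\text{whenever }t_1\le t<t'\le2t.
$$

**Lemma 3 (Tracking).** *Given the table and the history before $t_1$, the probability of $\mathcal E(t_1)$ tends to one as $t_1\to\infty$, uniformly over histories. In particular, $\mathcal E(t_1)$ almost surely holds for some $t_1$.*

*On $\mathcal E(t_1)$, fix $T$, and let $t\ge t_1$ be large and $j\le T\sqrt t$. If dates $t,\dots,t+j-1$ are localized, then*

$$
|z_{t+j}-\Psi_{j/\sqrt t}(z_t)|\le C_Tt^{-1/4+\varepsilon}.
$$

*Proof.* Split $U_s$ into $Z_s-d(A_s)$ and $d(A_s)-\sum_aq_s(a)d(a)$. Lemma 1 bounds sums of the first part. Given the table, the second part is a bounded martingale difference. By Azuma's inequality, the failure probability is at most $\sum_{t\ge t_1}Cte^{-ct^{2\varepsilon}}$.

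Over the stated window, summation by parts bounds the partial sums of $\eta_sU_s$ by $C_Tt^{-1/4+\varepsilon}$. Those of $\eta_s\rho_s$ are $O(t^{-2/5})$, and $\sum_{s=t}^{t+j-1}\eta_s=j/\sqrt t+O(t^{-1/2})$. Since $F$ is bounded and Lipschitz, Gronwall's inequality applied to (5) proves the claim. ∎

**Lemma 4 (Localization).** *Fix a regular mixed equilibrium. Almost surely on $\{\sigma_t\to\sigma^*\}$, for all large $t$,*

$$
|\theta_t-\theta(\sigma_t)|\le t^{-1/2+2\varepsilon},\qquad A_t\in J,\qquad |\sigma_t-\sigma^*|\le C|h(\sigma_t)|+O(1/t).
$$

*Almost surely on $\{q_t\to\sigma^*\}$, all large dates are localized and $z_t\to z^*$.*

*Proof.* The first claim follows from Lemma 2(a) and the conditional Borel–Cantelli lemma. It implies the second. The third follows because $G$ is invertible and actions outside $J$ have frequency $O(1/t)$.

Suppose $q_t\to\sigma^*$. By Lemma 2(a), each $a\in J$ is eventually optimal at some point within $t^{-1/2+2\varepsilon}$ of $\theta(\sigma_t)$. Hence $|h(\sigma_t)|\le Ct^{-1/2+2\varepsilon}$, and large dates are localized. Lemma 2(b) now gives $\nabla V(z_t)\to0$, so $z_t\to z^*$. ∎

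## B Proofs of the Main Theorems

### B.1 Proof of Theorem 2

Condition on a typical table.

*Step 1: reaching the attractor.* Since $B$ has full row rank, each action in $J$ is uniquely optimal on a nonempty open set. Every finite sequence of such actions therefore has positive conditional probability. If only actions in $J$ have been played, (4) gives

$$
z_t=\sqrt t\,G(\sigma_t-\sigma^*)_{-m}+O(t^\varepsilon). \tag{6}
$$

Fix $z^\circ\in\mathcal K$ and a large $t_1$. Choose counts on $J$ equal to $t_1\sigma^*+O(1)$ and summing to $t_1$. They give a score $z'=O(t_1^\varepsilon)$.

Change the first $m-1$ counts by $\sqrt{t_1}\,G^{-1}(z^\circ-z')+O(1)$, and adjust the last to keep the total. Each count changes by $O(t_1^{1/2+\varepsilon})$. By Lemma 1, the new score is $z^\circ+O(t_1^{-1/4+2\varepsilon})$. So $z_{t_1}=z^\circ+o(1)$ with positive probability, using only actions in $J$.

*Step 2: staying there.* Choose $\delta>0$ so that the $\delta$-neighborhood of $\mathcal K$ is uniformly attracted. Choose $T$ so that $\Psi_\tau$ maps it into the $\delta/2$-neighborhood for all $\tau\ge T-1$.

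By Lemmas 2(a) and 3, for large $t_1$ the following event has conditional probability at least $1/2$: $\mathcal E(t_1)$ holds, and no action outside $J$ is played at a localized date $t\ge t_1$.

On this event, consider the windows $t_{i+1}=t_i+\lfloor T\sqrt{t_i}\rfloor$ and argue by induction over dates. While $z_t$ lies in a fixed bounded set and only $J$ has been used, (6) shows that $t$ is localized. Hence $A_t\in J$, and Lemma 3 keeps $z_{t+1}$ within $o(1)$ of the flow started at the beginning of the window. The window therefore ends within $\delta$ of $\mathcal K$, which continues the induction.

All dates after $t_1$ are thus localized. Lemmas 2 and 3 give (3) and the limits of $\sigma_t$, $\pi_t$ and $q_t-P(z_t)$. Applying Lemma 3 from the dates $t_i$ over arbitrarily long fixed flow times gives $\operatorname{dist}(z_t,\mathcal K)\to0$. ∎

### B.2 Proof of Theorem 3

*Part 1.* Given a typical table, the equilibrium action is played at all dates before $t_1$ with positive probability. By Lemma 2(a), the conditional probability of a later deviation is at most $\sum_{t\ge t_1}e^{-t^\varepsilon}<1$ for large $t_1$. Without a deviation, $q_t\to\sigma^*$.

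*Part 2.* The Jacobian of $F$ at $z^*$ is $\Lambda$. If $\alpha<0$, then $\{z^*\}$ is an attractor and Theorem 2 applies.

*Part 3.* Write $z-z^*=x^u+x^{cs}$, according to the eigenvalues of $\Lambda$ with positive and nonpositive real part. Since $F$ is smooth, the center-stable manifold theorem (Kelley, 1967) gives a locally invariant $C^3$ graph $x^u=w(x^{cs})$ with $w(0)=0$ and $\nabla w(0)=0$.

Put $\psi(z)=x^u-w(x^{cs})$. Invariance means that $\nabla\psi\,F$ vanishes where $\psi=0$. Hence

$$
\nabla\psi(z)F(z)=\bigl(\Lambda^u+O(|z-z^*|)\bigr)\psi(z),
$$

where $\Lambda^u$ is the restriction of $\Lambda$ to the unstable subspace. Choose an inner product on that subspace with $\langle y,\Lambda^uy\rangle\ge c|y|^2$.

Let $Q$ be a compactly supported $C^3$ function equal to $|\psi|^2$ near $z^*$. On a small ball $\mathcal B$ around $z^*$,

$$
\nabla Q\cdot F\ge cQ,\qquad |\nabla Q|\le C\sqrt Q. \tag{7}
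$$

The matrix $\nabla^2Q(z^*)$ is positive semidefinite and nonzero. Since $\Gamma\succ0$, we have $\operatorname{tr}(\nabla^2Q(z^*)\Gamma)>0$.

We no longer condition on the table. For a large deterministic $t_1$, let $\tau$ be the first $t\ge t_1$ at which $z_t\notin\mathcal B$ or $|q_t-P(z_t)|>t^{-2/5}$. Before $\tau$, we have $|\rho_t|\le Ct^{-2/5}$. The conditional second-moment matrix of the bracket in (5) is also close to $\Gamma$, provided $\mathcal B$ is small. Taylor's formula and (7) give

$$
\mathbb E[Q(z_{t+1})-Q(z_t)\mid\mathcal F_t]
\ge\eta_t\bigl(cQ-C\sqrt Q\,t^{-2/5}\bigr)+c\eta_t^2-C\eta_t^3,
$$

with $Q$ evaluated at $z_t$. The first term is at least $-C\eta_tt^{-4/5}=o(\eta_t^2)$. So the right side is at least $c'/(t+1)$ for some $c'>0$.

Since $Q$ is bounded, optional stopping gives

$$
\mathbb E\sum_{t_1\le t<\tau}\frac1{t+1}<\infty.
$$

Thus $\tau<\infty$ almost surely, for every large $t_1$. By Lemma 4, almost every path with $q_t\to\sigma^*$ has $\tau=\infty$ for some large $t_1$. That event is therefore null. ∎

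### B.3 Proof of Theorem 4

Work on $\{\sigma_t\to\sigma^*\}$, and let $\pm$ denote the sign of $\operatorname{Sym}(G)$.

*Step 1: all large dates are localized.* Put $X_t=t\,h(\sigma_t)$, with $m$th coordinate zero. This is a $C^1$ function of the counts, homogeneous of degree one. Its partial derivatives along the ray through $\sigma^*$ are the $d(a)$. Together with Lemma 4, this gives

$$
X_t=o(t),\qquad X_{t+1}-X_t=d(A_t)+o(1),\qquad X_{t,A_t}\ge\max_{a\in J}X_{t,a}-Ct^{1/2+2\varepsilon}.
$$

Let $b_t=t^{1/2+5\varepsilon/2}$. We claim that there are $\delta,c>0$ such that, for all large $t$ with $V_0(X_t)\ge b_t$,

$$
\pm\bigl(V_0(X_{t'})-V_0(X_t)\bigr)\ge c(t'-t),\qquad t'=t+\lceil\delta V_0(X_t)\rceil. \tag{8}
$$

Take any sequence of such dates. Rescale elapsed time, $X$, and the increments of the counts by $V_0(X_t)$. By Arzelà–Ascoli, a subsequence converges to a Lipschitz path on $[0,\delta]$ satisfying

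$$
V_0(x(0))=1,\qquad \dot x=G(q-\sigma^*)_{-m}.
$$

Here $q$ is, at almost every time, a probability vector supported on the maximal coordinates of $x$.

For small $\delta$ the path avoids zero. Then $q$ omits some action of $J$ and is bounded away from $\sigma^*$. Almost everywhere, each maximal coordinate has the same derivative as the maximum. Therefore

$$
\frac{d}{d\tau}V_0(x)=\bigl\langle(q-\sigma^*)_{-m},\,G(q-\sigma^*)_{-m}\bigr\rangle.
$$

This has sign $\pm$ and absolute value at least $2c$, for a constant $c$ independent of the sequence. This proves (8).

In the negative case, (8) forces every excursion above $b_t$ to end. During an excursion, $V_0$ decreases from block to block and changes by at most a constant factor within a block. Hence $V_0(X_t)=O(b_t)$.

In the positive case, suppose that $V_0(X_t)\ge b_t$ at a large date. Since $b_{t+1}-b_t\to0$, (8) can be iterated forever. This gives linear growth and contradicts $X_t=o(t)$.

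In both cases $|h(\sigma_t)|=O(t^{-1/2+5\varepsilon/2})$, and Lemma 4 completes the step.

*Step 2: the potential.* Along (2), $\dot V=\langle\nabla V,G\nabla V\rangle$. Fix $\delta>0$. From any point with $V\ge\min V+\delta$, one unit of flow time changes $V$ by at least some $c_\delta>0$, in the direction $\pm$. By Lemma 3, $V(z_t)$ follows the flow with error $o(1)$ over each window of $\lceil\sqrt t\rceil$ dates.

In the negative case it follows that $V(z_t)\to\min V$. Hence $q_t\to\sigma^*$.

In the positive case, either $V(z_t)\to\min V$, or $V(z_t)\ge c\sqrt t$ eventually. The second alternative contradicts $|z_t|\le Ct^{3\varepsilon}$. The first implies $q_t\to\sigma^*$, which has probability zero by Theorem 3, since $\alpha>0$. ∎

### B.4 Proof of Theorem 5

Let $E=\{q_t\to\sigma^*\}$ and $x_t=z_t-z^*$. The claim about the posterior follows from Lemmas 2 and 4.

Near $z^*$, the flow halves the distance to $z^*$ in a fixed time. Applying Lemma 3 over successive windows gives $x_t=O(t^{-1/4+\varepsilon})$ almost surely on $E$. Hence $F(z_t)=\Lambda x_t+O(t^{-1/2+2\varepsilon})$.

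Put $\eta=t^{-1/2}$ and $n=t-\lfloor t^{3/5}\rfloor$. For $n\le s<t$, we have $\eta_s=\eta(1+O(t^{-2/5}))$ and $U_s=O(t^\varepsilon)$. So (5) becomes

$$
x_{s+1}=(I+\eta\Lambda)x_s+\eta U_s+\eta\,O(t^{-1/3}).
$$

Since $\|(I+\eta\Lambda)^j\|\le Ce^{-c\eta j}$, almost surely on $E$,

$$
t^{1/4}x_t=\sqrt\eta\sum_{s=n}^{t-1}(I+\eta\Lambda)^{t-1-s}U_s+o(1).
$$

On $E$, the conditional covariance of $U_s$ tends to $\Gamma$. The predictable covariance of this sum therefore tends to $\Omega$. The conditional fourth moments of its terms add up to $O(\eta)$.

Choose $E_n\in\mathcal F_n$ with $\mathbb P(E_n\triangle E)\to0$. Under $\mathbb P(\cdot\mid E_n)$, the sum is a martingale array that satisfies the Lindeberg condition, and its predictable covariance tends to $\Omega$ in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the limit $\mathcal N(0,\Omega)$. The same limit holds under $\mathbb P(\cdot\mid E)$. Lemma 2(b) allows us to replace $z_t$ by $\sqrt t\,D(\hat\theta_t)$. ∎

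## C Proof of the Two-Arm Classification

*Step 1: frequencies converge.* Points of type (b) are kinks of the concave function $\min_\theta K(\theta,\cdot)$, so they are countable. Crossings are isolated. Identified points with $h\ne0$ are therefore dense.

Take such a point with $h>0$. By Lemma 2(a) and Borel–Cantelli, action 1 is eventually played whenever $\sigma_t$ is near it. Since $\sigma_t$ moves in steps of order $1/t$, it crosses this point only finitely often. The case $h<0$ is symmetric. Applying this to a countable dense set shows that $\sigma_t$ converges almost surely.

An interior limit must be a crossing or a jump. Otherwise Berk's argument would make $q_t$ converge to a pure action. Crossings are regular equilibria with $G=h'(\sigma)$, so Theorems 3 and 4 give all the claims about them. At a jump, Proposition 1 rules out convergence of $q_t$.

*Step 2: log-odds at a jump.* Fix a jump $\sigma$, let $E=\{\sigma_t\to\sigma\}$, and put

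$$
S_t=\log\frac{q_t}{1-q_t},\qquad
e_t=\int|\theta-\nu|\,\pi_t(d\theta\mid\Theta_1)+\int|\theta-\gamma|\,\pi_t(d\theta\mid\Theta_2).
$$

Berk's argument, applied separately on $\Theta_1$ and $\Theta_2$, gives $e_t\to0$ on $E$. By Bayes' rule,

$$
S_{t+1}-S_t=\log\frac{\int f_\theta(Y_t\mid A_t)\,\pi_t(d\theta\mid\Theta_1)}{\int f_\theta(Y_t\mid A_t)\,\pi_t(d\theta\mid\Theta_2)}.
$$

This increment is bounded by $2\bar\ell(A_t,Y_t)$. As $e_t\to0$, it converges to $\ell_\nu-\ell_\gamma$ pointwise, and hence in $L^1$ under each action. So when $e_t\le\delta$, the conditional drift is close to $q_t\Delta_1+(1-q_t)\Delta_2$, provided $\delta$ is small.

Let $M_{s,t}$ be the martingale part of $S_t-S_s$. Burkholder's inequality gives $\mathbb E[M_{s,t}^4\mid\mathcal F_s]\le C(t-s)^2$. Consequently,

$$
\mathbb P\bigl(|M_{s,s+j}|\ge x+cj\mid\mathcal F_s\bigr)\le\frac{Cj^2}{(x+cj)^4}, \tag{9}
$$

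and the sum of these bounds over $j$ is $O(1/x)$. The events $E_n=E\cap\{e_t\le\delta\text{ for all }t\ge n\}$ increase to $E$, up to a null set.

*Step 3: self-confirming jumps.* While $e_t\le\delta$, the drift points outward and has size at least $2c$ outside a bounded interval. By (9), from a sufficiently large $|S_t|$, the following has probability at least $1/2$: either $e$ later exceeds $\delta$, or $S$ tends to $+\infty$ or to $-\infty$.

Inside any bounded interval, while $e_t\le\delta$, each step raises $S$ by a fixed amount with probability bounded below. Indeed, action 1 has probability bounded below there, and its increment has mean at least $\Delta_1/2$ and bounded second moment.

On $E_n$, $e$ does not exceed $\delta$ after date $n$, and $S$ tends to neither infinity. Hence $\mathbb P(E_n\mid\mathcal F_t)\le1-c'$ for all $t\ge n$ and some $c'>0$. Lévy's zero–one law gives $\mathbb P(E_n)=0$, so $\mathbb P(E)=0$.

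*Step 4: self-defeating jumps are reached.* For $\sigma'>\sigma$, comparing the two minimization problems shows that any minimizer $\theta'$ at $\sigma'$ satisfies

$$
(K_1-K_2)(\theta')\le(K_1-K_2)(\gamma)<(K_1-K_2)(\nu).
$$

Minimizers just to the right of $\sigma$ are therefore near $\gamma$. Likewise, those just to the left are near $\nu$.

Choose identified points $\sigma_-<\sigma<\sigma_+$ this close to $\sigma$. Then $h(\sigma_-)>0>h(\sigma_+)$, and the interval contains no other crossing or jump. Given the table, $\sigma_{t_1}$ lies between $\sigma_-$ and $\sigma_+$ with positive probability. By Lemma 2(a), the conditional probability of a later exit is at most $\sum_{t\ge t_1}e^{-t^\varepsilon}<1$. Step 1 now gives $\mathbb P(E)>0$.

*Step 5: the stationary law.* While $e_t\le\delta$, the drift now points inward outside a bounded interval. Decompose according to the last date at which $S$ was below the upper end of that interval, and symmetrically for the lower end. By (9),

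$$
\limsup_{t\to\infty}\mathbb P(E_n,\ |S_t|>x)=O(1/x).
$$

So $(S_t)$ is tight under $\mathbb P(\cdot\mid E)$.

Let $\Pi$ be the log-odds kernel for the class $\{\nu,\gamma\}$, and let $\chi$ be bounded and Lipschitz. Then $\Pi\chi$ is also bounded and Lipschitz. Step 2 and the convergence $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ give, for each fixed $k$,

$$
\mathbb E[\chi(S_{t+k})\mid E]-\mathbb E[\Pi^k\chi(S_t)\mid E]\to0.
$$

For Gaussian rewards and $\Delta_1<0<\Delta_2$, Theorem 4 of DCQ states that the two-model chain converges in law, from every starting point, to its unique stationary law $\mu$. Thus $\Pi^k\chi\to\mu(\chi)$ pointwise. The increments are nondegenerate Gaussian mixtures, so $s\mapsto\Pi(s,\cdot)$ is continuous in total variation. The functions $\Pi^k\chi$ are therefore equicontinuous and converge uniformly on compact sets. Tightness completes the proof of Theorem 1. ∎

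## D Remaining Proofs

### D.1 Proof of Proposition 1

The idea comes from the information ratio of Russo and Van Roy (2016): a learner who stops learning which action is optimal must expect no regret.

Let $E$ be the event that $q_t$ converges. We use dominated convergence for conditional expectations: if bounded variables $X_t$ converge almost surely to $X$, then $\mathbb E[X_t\mid\mathcal F_t]\to\mathbb E[X\mid\mathcal F_\infty]$ almost surely (Durrett, 2019, Section 4.6). Applying it to $\mathbf 1_E|q_{t+1}-q_t|$ and to $\mathbf 1_{E^c}$ gives

$$
\mathbb E\bigl[|q_{t+1}-q_t|\mid\mathcal F_t\bigr]\to0\quad\text{almost surely on }E.
$$

Fix such a path, with limit $\sigma$ and support $J$. By Bayes' rule, for $a,b\in J$,

$$
\int\left|\frac{\int f_\theta(y\mid b)\,\pi_t(d\theta\mid\Theta_a)}{\int f_\theta(y\mid b)\,\pi_t(d\theta)}-1\right|g(y\mid b)\,dy\to0.
$$

Pass to a subsequence along which $\pi_t(\cdot\mid\Theta_a)\Rightarrow\mu_a$ for each $a\in J$. Then $\pi_t\Rightarrow\mu=\sum_a\sigma(a)\mu_a$. By Fatou's lemma and positivity of $g$, the measures $\mu_a$ and $\mu$ give the same predictive density for action $b$. Hence $\int r_b\,d\mu_a=\int r_b\,d\mu$.

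Action $a$ is optimal on the support of $\mu_a$, so

$$
0\le\int(r_a-r_b)\,d\mu_a=\int(r_a-r_b)\,d\mu.
$$

Exchanging $a$ and $b$ shows that both integrals vanish. Thus all actions in $J$ are optimal under $\mu$-almost every model. By Berk's argument, $\mu$ is supported on the minimizers of $K(\cdot,\sigma)$. ∎

### D.2 Proof of Proposition 2

Fix a support $J=\{1,\dots,m\}$ with $m\ge2$. By the implicit function theorem, the minimizers over the relative interior of this face lie on countably many $C^1$ graphs $\theta_i(\sigma)$. An equilibrium solves

$$
D(\theta_i(\sigma))=(c_m-c_a)_{a<m}.
$$

The left side is a $C^1$ map between spaces of dimension $m-1$. Its critical values are null by Sard's theorem. The image of the null set on which the minimizer is not unique is also null.

For all other values of the right side, the equilibria are at most countable, with $\sigma$ identified and $G$ invertible. For $m=1$ there is a single candidate, and it is identified.

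Given $(c_a)_{a\in J}$, a tie with an action $b\notin J$ occurs for only countably many values of $c_b$. Apply Fubini's theorem and take the union over supports. ∎

### D.3 Proof of Theorem 6

*The spectrum.* Suppose $W$ is doubly stochastic and invertible. The uniform policy and the uniform model then form a regular equilibrium. The limiting posterior is invariant under permutations of the outcomes, so $z^*=0$.

Identify $z$ with the vector $w\in\mathbb R^m$ that has sum zero and satisfies $w_a-w_m=z_a$. By permutation symmetry and positive definiteness of $\nabla^2V$, the derivative of $P$ at zero is $w\mapsto\kappa w$ for some $\kappa>0$. The linearization of (2) is $\dot w=\kappa Ww$. Hence

$$
\Lambda\text{ is similar to }\kappa W\text{ restricted to }\mathbf 1^\perp. \tag{10}
$$

*Part 2.* The matrix (1) has trace $13/15$ and determinant $1/75$. Its eigenvalues on $\mathbf 1^\perp$ are therefore $(-1\pm i\sqrt2)/15$. Theorem 3 gives convergence to the uniform policy with positive probability. The true mean rewards are $19/45$, $6/45$ and $14/45$, so average regret tends to $(19-13)/45=2/15$.

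By Lévy's zero–one law, there are finite histories after which this event has conditional probability arbitrarily close to one. The posteriors at those histories satisfy Assumption 1 and can serve as priors.

*Part 1.* Let $N_t(y)$ count the occurrences of outcome $y$. Almost surely $N_t/t-W\sigma_t\to0$, so $N_t/t$ eventually lies in a fixed compact subset of the interior of $\Theta$.

The posterior is the Dirichlet law with parameters $N_t+1$, reweighted by the prior density extended by zero. This weight differs from its value at the Dirichlet mean by at most a constant times the distance from that mean. The Dirichlet variance is $O(1/t)$, so the posterior mean is $N_t/t+O(1/t)$. Thus there is a constant $b$ such that, almost surely, for all large $t$,

$$
N_t(A_t)\ge\max_yN_t(y)-b. \tag{11}
$$

Suppose action 1 is played only finitely often. The difference $N_t(2)-N_t(3)$ has drift $-9/45$ under action 2 and $15/45$ under action 3. By (11), its drift eventually points toward $[-b,b]$ whenever it is outside that interval. Its martingale part is $o(t)$, so the difference is $o(t)$.

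The frequencies of actions 2 and 3 must then tend to $5/8$ and $3/8$. This gives $N_t/t\to(126,117,117)/360$, and (11) forces action 1, a contradiction. So action 1 is almost surely played infinitely often.

Let $E_n$ be the event that (11) holds at all dates from $n$ on, and that both action 1 and some other action are played infinitely often. Consider any date $t\ge n$ with $N_t(1)\ge\max_yN_t(y)-b$. The next $k$ outcomes all equal 1 with probability at least $(2/45)^k$.

While outcome 1 leads both rivals by more than $b$, (11) forces action 1. Under that action, the two leads are random walks with positive drifts $9/45$ and $3/45$. For a large fixed $k$, these walks never fall to $b$ with probability at least $1/2$.

Hence $\mathbb P(E_n\mid\mathcal F_t)\le1-\frac12(2/45)^k$ at every such date. On $E_n$ there are infinitely many such dates, so Lévy's law gives $\mathbb P(E_n)=0$. This proves Part 1.

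Finally, Part 1 uses only strict inequalities. The equilibrium $\sigma^*=W^{-1}\mathbf 1/3$ and its matrix $\Lambda$ depend continuously on $W$. Both conclusions therefore persist under small perturbations. ∎

### D.4 Proof of Proposition 3

Every $\sigma$ is identified. By compactness, Lemma 2(a) and Borel–Cantelli, almost surely $|\theta_t-W\sigma_t|\le t^{-1/2+2\varepsilon}$ for all large $t$.

Let $n_t(a)=t\sigma_t(a)$, with indices modulo 5. If $A_s=a$, the draw gives outcome $a$ at least as much probability as outcome $a+1$. Since $(W\sigma)_a=\frac1{10}+\frac12\sigma(a-1)$, this implies

$$
n_s(a-1)\ge n_s(a)-O(s^{1/2+2\varepsilon}).
$$

Applying this at the last play of $a$ before $t$ gives $n_t(a-1)\ge n_t(a)-O(t^{1/2+2\varepsilon})$. Going around the cycle shows that all counts agree to this order.

All large dates are therefore localized at the uniform equilibrium. Lemmas 2 and 3 give the asserted limits and (3).

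Any limit of $q_t$ would have to be uniform. By (10), $\Lambda$ has the eigenvalue $\frac\kappa2e^{2\pi i/5}$, whose real part is positive. By Theorem 3, convergence has probability zero. ∎
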